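# Fast Decentralized Gradient Descent Revisited: Counterexamples and a Short Proof of Corrected Theorems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Song and Ye state that their fast decentralized gradient descent method (FDGD) satisfies an accelerated objective bound and has square-summable consensus error. That theorem cannot be proved at full strength, because each conclusion fails on a two-node quadratic problem. We prove corrected statements for smooth convex objectives from one energy inequality. The objective bound holds with its original constant if the momentum condition is an equality. Both conclusions hold if the local objectives share a minimizer, and this is necessary when the solution is unique and the momentum parameters are $O(1/k)$. A rescaled method, which needs a lower bound on the spectral gap, reaches consensus without a shared minimizer. With standard momentum, its global objective error at every node is $O(1/k^2)$.**

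***Keywords*—Decentralized Computing, Consensus Optimization, Nesterov Acceleration, Counterexample**

## I. Introduction

In in-situ seismic tomography, each sensor records part of the data, and every sensor must recover the same image by exchanging messages with its neighbors. Mathematically, the $m\ge2$ nodes of a connected undirected network solve

$$\min_{x\in\mathbb R^n}\Big\{F(x):=\sum_{i=1}^mF_i(x)\Big\},\tag{1}$$

where only node $i$ knows $F_i$. Throughout, each $F_i$ is convex with $L$-Lipschitz gradient, and (1) has a solution $x^*$.

Zhao, Song and Ye [1] introduced FDGD for this problem. Their Theorem 1 asserts an objective bound and a consensus bound, reproduced below as (A) and (B). **That theorem is false as stated, so we prove corrected versions instead.** In the first example of Section IV, the solution is $0$, while the two nodes stay at $1/2$ and $-1/2$ forever.

Besides the counterexamples, we give two results. Theorem 1 concerns FDGD itself. It recovers (A) under equality in the momentum condition, recovers both claims under a shared minimizer, and gives a converse. Theorem 2 concerns a rescaled method that uses a bound on the spectral gap and still sends one vector per round. It gives (B), together with an accelerated bound on $F$ at the nodes' outputs. The convergence bounds all come from Lemma 1, and the only optimization result we quote is the textbook inequality (2).

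Section II reviews earlier work. Section III presents the algorithms and proofs, Section IV gives the counterexamples, and Section V concludes.

## II. Related Work

FDGD combines the correction term of EXTRA [2] with Nesterov's acceleration [3] in the form studied by Tseng [4]. Without momentum, its mixed iterates obey the recursion now known as NIDS [5]. We know of no earlier correction of [1].

Accelerated rates are known for other decentralized methods. Jakovetić, Xavier and Moura [6] use inner consensus loops. Qu and Li [7] obtain $O(1/k^{1.4-\epsilon})$ with a single loop. Li and Lin [8] reach $O(1/k^2)$ with accelerated gradient tracking, which mixes three vectors per round. They treat the network average as an inexact accelerated method and then control the consensus errors. Our energy decreases without any prior estimate of those errors.

The work closest to Theorem 2 is the accelerated predictor–corrector method of Kovalev, Salim and Richtárik [9], and its development by Condat, Sadiev and Richtárik [10]. Theorem 3.9 of [10] gives an $O(1/k^2)$ rate for linearly constrained problems without strong convexity, also from a single Lyapunov inequality. Our rescaled method belongs to this family. The idea of using smoothness and the spectral gap to contract the multiplier error comes from these papers, and we claim no novelty for it or for the rate.

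Lemma 1 joins the usual one-step estimate of [4] to a condensed form of identities (27)–(29) of [1]. We prove it directly, replacing the auxiliary minimization lemma and the partial-sum calculation of [1] by one expansion of squares.

## III. Algorithm Design

**Notation.** A matrix $\mathbf x\in\mathbb R^{m\times n}$ has the local copies $x^{(i)}$ as its rows, and $\mathbf F(\mathbf x)=\sum_iF_i(x^{(i)})$. Put $\mathbf x^*=\mathbf 1(x^*)^T$ and $\mathbf g=\nabla\mathbf F(\mathbf x^*)$. Thus $\mathbf g=0$ exactly when $x^*$ minimizes every $F_i$. Inner products are Frobenius, and $\|\mathbf v\|_{\mathbf M}^2=\langle\mathbf v,\mathbf M\mathbf v\rangle$.

As in the proof in [1], the mixing matrix $\mathbf W$ is symmetric and stochastic, respects the network, and has second largest singular value $\mu<1$. Set

$$\widetilde{\mathbf W}=\tfrac12(\mathbf I+\mathbf W),\qquad \mathbf B=\widetilde{\mathbf W}-\mathbf W=\mathbf I-\widetilde{\mathbf W},\qquad \Pi=\mathbf I-\tfrac1m\mathbf 1\mathbf 1^T.$$

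Then $\Pi\mathbf g=\mathbf g$, and $\widetilde{\mathbf W}\mathbf B\succeq\sigma\Pi$ with $\sigma=(1-\mu^2)/4$. Fix $\lambda\in(0,1]$ with $\mathbf B\succeq\lambda\Pi$. Write $\|\cdot\|_*=\|\cdot\|_{\mathbf B^\dagger}$, where $\mathbf B^\dagger$ is the pseudoinverse. Then $\mathbf B^\dagger\mathbf B=\Pi$ and $\lambda\|\mathbf v\|_*^2\le\|\mathbf v\|^2$.

Every convex $G$ with $L$-Lipschitz gradient satisfies [3, Theorem 2.1.5]

$$\frac1{2L}\|\nabla G(\mathbf v)-\nabla G(\mathbf u)\|^2\le G(\mathbf v)-G(\mathbf u)-\langle\nabla G(\mathbf u),\mathbf v-\mathbf u\rangle\le\frac L2\|\mathbf v-\mathbf u\|^2.\tag{2}$$

### A. Algorithms and Interpretation

Both methods start from $\mathbf y_0=0$ and an arbitrary $\mathbf x_0^{\rm ag}=\mathbf x_0$. For $k\ge0$ they compute

$$\mathbf y_{k+1}=\rho_k(\mathbf y_k+\mathbf B\mathbf x_k),\tag{3}$$
$$\mathbf x_k^{\rm md}=(1-\theta_k)\mathbf x_k^{\rm ag}+\theta_k\widetilde{\mathbf W}\mathbf x_k,\tag{4}$$
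$$\mathbf x_{k+1}=\widetilde{\mathbf W}\mathbf x_k-\mathbf y_{k+1}-\gamma_k\nabla\mathbf F(\mathbf x_k^{\rm md}),\tag{5}$$
$$\mathbf x_{k+1}^{\rm ag}=(1-\theta_k)\mathbf x_k^{\rm ag}+\theta_k\mathbf x_{k+1}.\tag{6}$$

Only $\mathbf x_k$ is communicated, and the output is $\mathbf x_k^{\rm ag}$. Write $a_k=1/\theta_k$.

> **FDGD** (Algorithm 1 of [1]): $\gamma_k=a_k/L$ and $\rho_k=1$.
>
> **Rescaled FDGD (R-FDGD):** $\gamma_k=\frac1L\max\{\frac12,\frac{\lambda a_k}{5}\}$, with $\rho_0=1$ and $\rho_k=\gamma_k/\gamma_{k-1}$ for $k\ge1$.

Call the schedule $\{\theta_k\}$ *admissible* if it satisfies condition (16) of [1], that is,

$$a_0=1,\qquad a_k\ge1,\qquad a_k(a_k-1)\le a_{k-1}^2\quad(k\ge1).\tag{7}$$

The standard example is $\theta_k=2/(k+2)$. Another is the *equality schedule*, defined by $a_k(a_k-1)=a_{k-1}^2$. It has $a_k\ge a_{k-1}+\frac12$, hence $\theta_k\le2/(k+2)$.

Theorem 1 of [1] claims that, for every admissible schedule, FDGD satisfies

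$$\mathbf F(\mathbf x_k^{\rm ag})-\mathbf F(\mathbf x^*)\le\frac{L\theta_k^2}{2(1-\theta_k)}\Big(\|\mathbf x_0\|_{\mathbf B}^2+\|\mathbf x_0-\mathbf x^*\|_{\widetilde{\mathbf W}}^2\Big)\tag{A}$$

whenever $\theta_k<1$, and

$$\sum_{k\ge1}\|\Pi\mathbf x_k^{\rm ag}\|^2<\infty.\tag{B}$$

The reason for rescaling can be read from (5). To remain at $\mathbf x^*$, the method needs $\mathbf y_{k+1}=-\gamma_k\mathbf g$, and this target moves as $\gamma_k$ grows. In FDGD, only disagreement between nodes can change $\mathbf y_k$. The factor $\rho_k$ lets it follow the target without disagreement.

### B. Convergence Analysis

Every admissible schedule satisfies

$$c_k:=1+a_{k-1}-a_k\ge\tfrac13\qquad(k\ge1),\tag{8}$$

since otherwise $a_k(a_k-1)>(a_{k-1}+\frac23)(a_{k-1}-\frac13)>a_{k-1}^2$.

To treat the methods together, let $\mathbf h=0$ for FDGD and $\mathbf h=\mathbf g$ for R-FDGD. Define

$$G(\mathbf x)=\mathbf F(\mathbf x)-\mathbf F(\mathbf x^*)-\langle\mathbf h,\mathbf x\rangle,\qquad \mathbf e_k=\mathbf y_{k+1}+\gamma_k\mathbf h,\qquad \mathbf p_k=\mathbf e_k/\rho_k.$$

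We have $G(\mathbf x^*)=0$, and convexity gives $G\ge0$ whenever $\mathbf h=\mathbf g$. For both methods, (3) gives $\Pi\mathbf e_k=\mathbf e_k$ and $\mathbf p_{k+1}=\mathbf e_k+\mathbf B\mathbf x_{k+1}$. With the convention $\gamma_{-1}a_{-1}=0$, the energy is

$$V_k=2\gamma_{k-1}a_{k-1}G(\mathbf x_k^{\rm ag})+\|\mathbf x_k-\mathbf x^*\|_{\widetilde{\mathbf W}}^2+\|\mathbf p_k\|_*^2.$$

**Lemma 1.** *For either method, any admissible schedule and all $k\ge0$,*

$$V_{k+1}+\sigma\|\Pi\mathbf x_k\|^2\le V_k-2\delta_kG(\mathbf x_k^{\rm ag})+(1-\rho_k^{-2})\|\mathbf e_k\|_*^2-\Delta_k,\tag{9}$$

*where $\delta_k=\gamma_{k-1}a_{k-1}-\gamma_k(a_k-1)$ and*

$$\Delta_k=(1-L\gamma_k\theta_k)\|\mathbf x_{k+1}-\widetilde{\mathbf W}\mathbf x_k\|^2+\frac{\gamma_k}L\|\nabla\mathbf F(\mathbf x_k^{\rm md})-\mathbf g\|^2.$$

*Proof.* Since $\mathbf B\mathbf x^*=0$ and $\langle\mathbf h,\mathbf x^*\rangle=0$, we may translate so that $\mathbf x^*=0$. Write $\mathbf x=\mathbf x_{k+1}$, $\mathbf u=\widetilde{\mathbf W}\mathbf x_k$ and $\mathbf z=\mathbf x_k^{\rm md}$, so that $\mathbf x_{k+1}^{\rm ag}-\mathbf z=\theta_k(\mathbf x-\mathbf u)$.

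Apply (2) with base point $\mathbf z$, using the upper bound at $\mathbf x_{k+1}^{\rm ag}$ and the lower bounds at $\mathbf x_k^{\rm ag}$ and $0$ with weights $1-\theta_k$ and $\theta_k$. This gives

$$G(\mathbf x_{k+1}^{\rm ag})\le(1-\theta_k)G(\mathbf x_k^{\rm ag})+\theta_k\langle\nabla G(\mathbf z),\mathbf x\rangle-\frac{\theta_k}{2L}\|\nabla\mathbf F(\mathbf z)-\mathbf g\|^2+\frac{L\theta_k^2}2\|\mathbf x-\mathbf u\|^2.$$

By (5), $\gamma_k\nabla G(\mathbf z)=\mathbf u-\mathbf x-\mathbf e_k$. Also $\|\mathbf p_{k+1}\|_*^2=\|\mathbf e_k\|_*^2+2\langle\mathbf e_k,\mathbf x\rangle+\|\mathbf x\|_{\mathbf B}^2$. Hence

$$2\gamma_k\langle\nabla G(\mathbf z),\mathbf x\rangle=\|\mathbf u\|^2-\|\mathbf x-\mathbf u\|^2-\|\mathbf x\|_{\widetilde{\mathbf W}}^2+\|\mathbf e_k\|_*^2-\|\mathbf p_{k+1}\|_*^2.$$

Multiply the first display by $2\gamma_ka_k$ and substitute the second. Then (9) follows from $\|\mathbf u\|^2=\|\mathbf x_k\|_{\widetilde{\mathbf W}}^2-\|\mathbf x_k\|_{\widetilde{\mathbf W}\mathbf B}^2$ and $\widetilde{\mathbf W}\mathbf B\succeq\sigma\Pi$. □

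In both theorems we will reduce (9) to

$$V_{k+1}+\sigma\|\Pi\mathbf x_k\|^2\le V_k\qquad(k\ge0).\tag{10}$$

**Lemma 2.** *If the schedule is admissible, $G\ge0$ and (10) holds, then $\sum_{k\ge1}\|\Pi\mathbf x_k^{\rm ag}\|^2\le3V_0/\sigma$.*

*Proof.* Let $b_k=\|\Pi\mathbf x_k^{\rm ag}\|^2$. Convexity and (6) give $a_kb_{k+1}-(a_k-1)b_k\le\|\Pi\mathbf x_{k+1}\|^2$. Sum over $0\le k\le N$, and use (10) and $V_k\ge0$, to get

$$a_Nb_{N+1}+\sum_{k=1}^Nc_kb_k\le V_0/\sigma.$$

Now apply (8). □

**Theorem 1.** *Run FDGD from any $\mathbf x_0$ with an admissible schedule.*

1. *For the equality schedule, (A) holds.*
2. *If $\mathbf g=0$, both (A) and (B) hold.*
3. *Conversely, if (1) has a unique solution, $\theta_k=O(1/k)$, and both (A) and (B) hold, then $\mathbf g=0$.*

*Proof.* Here $\rho_k=1$ and $\Delta_k\ge0$, and (7) gives $\delta_k\ge0$. In case 1 we have $\delta_k=0$, and in case 2 we have $G\ge0$. Either way (9) implies (10), so for $k\ge1$,

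$$G(\mathbf x_k^{\rm ag})\le\tfrac12L\theta_{k-1}^2V_0,\qquad V_0=\|\mathbf x_0-\mathbf x^*\|_{\widetilde{\mathbf W}}^2+\|\mathbf x_0\|_{\mathbf B}^2.$$

Since $\theta_{k-1}^2\le\theta_k^2/(1-\theta_k)$, this proves (A). In case 2, Lemma 2 gives (B).

For part 3, consider the convex function $\mathbf F(\mathbf x)-\mathbf F(\mathbf x^*)-\langle\mathbf g,\Pi\mathbf x\rangle+\|\Pi\mathbf x\|^2$. It is nonnegative and vanishes only at $\mathbf x^*$. By (A) and (B) it tends to zero along $\mathbf x_k^{\rm ag}$, so $\mathbf x_k^{\rm ag}\to\mathbf x^*$. From (6),

$$\sum_{j=1}^k\mathbf x_j=a_{k-1}\mathbf x_k^{\rm ag}+\sum_{j=1}^{k-1}c_j\mathbf x_j^{\rm ag}.\tag{11}$$

The weights on the right are positive and sum to $k$, and $c_j$ does not depend on $k$. Hence $\frac1k\sum_{j=1}^k\mathbf x_j\to\mathbf x^*$. It follows that $\mathbf x_k/k\to0$ and $\mathbf y_{k+1}/k\to\mathbf B\mathbf x^*=0$. Since $\theta_k=O(1/k)$, (4) and (5) give $\mathbf x_k^{\rm md}\to\mathbf x^*$ and

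$$\nabla\mathbf F(\mathbf x_k^{\rm md})=L\theta_k(\widetilde{\mathbf W}\mathbf x_k-\mathbf x_{k+1}-\mathbf y_{k+1})\to0.$$

Thus $\mathbf g=0$. □

The rescaled method needs no assumption on $\mathbf g$.

**Theorem 2.** *Run R-FDGD from any $\mathbf x_0$, with any admissible schedule and any $\lambda\in(0,1]$ such that $\mathbf B\succeq\lambda\Pi$. Put*

$$C=\|\mathbf x_0-\mathbf x^*\|_{\widetilde{\mathbf W}}^2+\|\mathbf B\mathbf x_0+\mathbf g/(2L)\|_*^2.$$

*Then (B) holds, with sum at most $3C/\sigma$. Moreover, for all $k\ge1$,*

$$\|\Pi\mathbf x_k^{\rm ag}\|^2\le\frac{16C}\lambda\theta_{k-1}^2,\qquad\frac1m\sum_{i=1}^m\Big(F(x_k^{(i),\rm ag})-F(x^*)\Big)\le\frac{37LC}\lambda\theta_{k-1}^2.\tag{12}$$

*In particular, for $\theta_k=2/(k+2)$ the global objective error at every node is $O(1/k^2)$.*

*Proof.* Here $G\ge0$, $V_0=C$ and $L\gamma_k\theta_k\le\frac12$, so $\Delta_k\ge0$.

*Energy.* For $k=0$, (10) holds because $\delta_0=0$ and $\rho_0=1$. Let $k\ge1$. By the formula for $\gamma_k$, the ratio $\rho_k$ lies between $1$ and $a_k/a_{k-1}$. The inequality $\rho(a_k-1)\le a_{k-1}$ holds at both of these values of $\rho$, by (8) and (7). Thus $\delta_k\ge0$, which gives (10) if $\rho_k\le1$.

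If $\rho_k>1$, then $L\gamma_k=\lambda a_k/5>\frac12$, so $2+L\gamma_k\le\lambda a_k$. By (5),

$$\mathbf e_k=(\widetilde{\mathbf W}\mathbf x_k-\mathbf x_{k+1})-\gamma_k(\nabla\mathbf F(\mathbf x_k^{\rm md})-\mathbf g),$$

and Cauchy–Schwarz yields

$$\lambda\|\mathbf e_k\|_*^2\le\|\mathbf e_k\|^2\le(2+L\gamma_k)\Delta_k\le\lambda a_k\Delta_k.$$

Since $1-\rho_k^{-2}\le1-a_{k-1}^2/a_k^2\le1/a_k$, (10) holds in this case too. Lemma 2 now gives (B), and $V_k\le C$ gives

$$\|\mathbf p_k\|_*\le\sqrt C\quad(k\ge0),\qquad G(\mathbf x_k^{\rm ag})\le\frac{5LC}{2\lambda}\theta_{k-1}^2\quad(k\ge1).\tag{13}$$

*Consensus rate.* For $k\ge1$, put $\mathbf r_k=a_{k-1}\mathbf B\mathbf x_k^{\rm ag}-\mathbf p_k$ and $\tau_k=(a_k-1)/a_{k-1}\in[0,1)$. By (6),

$$\mathbf r_1=-\mathbf p_0,\qquad\mathbf r_{k+1}=\tau_k\mathbf r_k-(\rho_k-\tau_k)\mathbf p_k.$$

The coefficient $\rho_k-\tau_k$ lies between $1-\tau_k$ and $1/a_{k-1}=(1-\tau_k)/c_k$, hence in $[0,3(1-\tau_k)]$. Induction gives $\|\mathbf r_k\|_*\le3\sqrt C$. Therefore $\|\mathbf x_k^{\rm ag}\|_{\mathbf B}\le4\sqrt C\,\theta_{k-1}$, which implies the first bound in (12).

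*Objective.* Since $\nabla G(\mathbf x^*)=0$, (2) gives $\|\nabla G\|^2\le2LG$. Young's inequality and the upper bound in (2) then give

$$G(\mathbf v)\le2G(\mathbf u)+L\|\mathbf v-\mathbf u\|^2.\tag{14}$$

Take $\mathbf u=\mathbf x_k^{\rm ag}$ and $\mathbf v=\mathbf 1(x_k^{(i),\rm ag})^T$. Then $G(\mathbf v)=F(x_k^{(i),\rm ag})-F(x^*)$, and the average of $\|\mathbf v-\mathbf u\|^2$ over $i$ is $2\|\Pi\mathbf x_k^{\rm ag}\|^2$. The second bound in (12) follows, with $37=5+32$. □

**Remark 1 (the stacked objective for R-FDGD).** Theorem 2 bounds $F$ at each node, which is the quantity plotted in the experiments of [1]. It does not assert (A). A two-sided bound on $\mathbf F$ follows after $r\ge\lambda^{-1}\ln a_{k-1}$ final mixing rounds. Indeed, $\mathbf v=\widetilde{\mathbf W}^r\mathbf x_k^{\rm ag}$ satisfies $\|\mathbf v-\mathbf x_k^{\rm ag}\|\le\|\Pi\mathbf x_k^{\rm ag}\|$ and $\|\mathbf v\|_{\mathbf B}\le4\sqrt C\,\theta_{k-1}^2$. So (12)–(14) give

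$$|\mathbf F(\mathbf v)-\mathbf F(\mathbf x^*)|\le\big(21LC/\lambda+4\sqrt C\,\|\mathbf g\|_*\big)\theta_{k-1}^2.$$

**Remark 2 (FDGD with $\theta_k=2/(k+2)$).** For arbitrary $\mathbf g$, the order of (A) survives with a different constant. Here $c_j=\frac12$ and $\delta_j=\frac1{4L}$ for $j\ge1$. Sum (9), and use $G(\mathbf x)\ge\langle\mathbf g,\mathbf x\rangle$ and (11), to obtain

$$V_k-\frac{a_{k-1}}LG(\mathbf x_k^{\rm ag})\le V_0-\frac1L\Big\langle\mathbf g,\sum_{j=1}^k\mathbf x_j\Big\rangle=V_0-\frac1L\langle\mathbf g,\mathbf B^\dagger(\mathbf p_k-\mathbf p_0)\rangle.$$

Completing the squares in $\mathbf p_k$ and $\mathbf p_0$ gives $\mathbf F(\mathbf x_k^{\rm ag})-\mathbf F(\mathbf x^*)\le2LC/(k(k+1))$. We do not determine whether the exact constant of (A) holds for this schedule.

## IV. Exact Counterexamples

### A. Setting

Take $m=2$, $n=1$, $L=1$ and

$$F_1(x)=\tfrac12(x-1)^2,\qquad F_2(x)=\tfrac12(x+1)^2,\qquad\mathbf W=\tfrac12\mathbf 1\mathbf 1^T.$$

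Then $F(x)=x^2+1$ and $x^*=0$. If $\mathbf x_0$ has the form $(t,-t)^T$, so do all iterates, and we record only their first coordinates. On such vectors, $\widetilde{\mathbf W}$ and $\mathbf B$ both act as $\frac12$, the gradient is $t-1$, and $\mathbf F-\mathbf F(\mathbf x^*)=(t-1)^2-1$. FDGD becomes

$$y_{k+1}=y_k+\tfrac12x_k,\qquad x_{k+1}^{\rm ag}=1-\theta_ky_{k+1},\qquad x_{k+1}=a_kx_{k+1}^{\rm ag}-(a_k-1)x_k^{\rm ag}.\tag{15}$$

The backtracking variant in [1], started with Lipschitz estimates equal to $1$, passes its test with equality and produces the same iterates.

### B. Failure of the Consensus Bound

Let $\theta_k=2/(k+2)$ and $x_0=1$. Induction in (15) gives

$$y_{k+1}=\frac{k+2}4,\qquad x_{k+1}=x_{k+1}^{\rm ag}=\frac12\qquad(k\ge0).$$

Every term in (B) equals $\frac12$, and each node has global objective error $\frac14$ forever. The left side of (A) equals $-\frac34$, so (A) alone does not imply convergence to a solution.

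The equality schedule does not help. By parts 1 and 3 of Theorem 1, it violates (B) on this problem from every starting point.

### C. Failure of the Objective Bound

Let $x_0=0$, so that the right side of (A) is zero. Use the admissible schedule $1,\frac23,\frac12$, followed by $\theta_k=2/(k-1)$ for $k\ge3$. Then (15) gives:

| $k$ | $\theta_k$ | $y_{k+1}$ | $x_{k+1}^{\rm ag}$ | $x_{k+1}$ |
|---|---|---|---|---|
| 0 | 1 | 0 | 1 | 1 |
| 1 | 2/3 | 1/2 | 2/3 | 1/2 |
| 2 | 1/2 | 3/4 | 5/8 | 7/12 |
| 3 | 1 | 25/24 | −1/24 | −1/24 |

At $k=4$ we have $\theta_4=\frac23$, and the left side of (A) is $49/576>0$.

**Remark 3.** Both failures arise because $\mathbf F(\mathbf x_k^{\rm ag})-\mathbf F(\mathbf x^*)$ can be negative away from consensus. The passage from (30) to (31) in [1] discards multiples of this difference as if they were nonnegative. The deduction after (32) there needs this difference, multiplied by a factor of order $k^2$, to be bounded below uniformly in $k$. In Section IV-B that product tends to $-\infty$.

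## V. Conclusion

The convergence theorem of [1] is false in its stated generality. One energy inequality recovers its objective bound for the equality schedule, and both of its conclusions when the local objectives share a minimizer. The same inequality shows that, with standard momentum, a rescaled method achieves consensus and an $O(1/k^2)$ global objective error while sending one vector per round. That method requires $L$ and a lower bound on the spectral gap. We have not analyzed a backtracking version of it.
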